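# Continuous Policy and Value Iteration at Low Temperature and Its Critical Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous policy-value iteration of Feng and Wang, the policy follows a Langevin diffusion whose potential, the Hamiltonian, is learned at the same time. We ask whether this takes longer than sampling the optimal policy with the value function known in advance. For nondegenerate diffusions with controlled drift and actions on a torus, the loss is at most a polynomial factor in the inverse temperature, however deep the wells of the intermediate Hamiltonians are. As the temperature $\lambda$ tends to zero, the worst-case convergence time is $\exp((c^*+o(1))/\lambda)$, where $c^*$ is the largest Hajek depth of the optimal Hamiltonian. The same constant is the threshold for logarithmic cooling. No concavity, monotonicity or Morse condition is assumed. With controlled volatility the conclusion fails: we construct a model whose optimal Hamiltonian has no barrier, but in which the iteration cannot approach the optimum before an exponentially long time.

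**Keywords.** Hamilton-Jacobi-Bellman equation; Relaxed control; Langevin dynamics; Simulated annealing; Metastability.

**MSC codes.** 93E20, 93E35, 60J60

## 1. Introduction

The optimal policy of an entropy-regularized control problem is the Gibbs law of its Hamiltonian [17, 19]. Policy iteration alternates between evaluating a policy and replacing it by the Gibbs law of the resulting Hamiltonian, and its convergence is studied in [11, 14, 18]. These works take the Gibbs law as available. If the Hamiltonian is not concave in the action and the temperature $\lambda$ is small, sampling it by Langevin dynamics can take a time exponential in $1/\lambda$. The theory of simulated annealing identifies the exponent as the depth of a well [2, 7, 8].

Feng and Wang [4] merged sampling and evaluation into one continuous dynamics. At each state the action follows a Langevin diffusion in the current Hamiltonian, while the value is updated with the current law of the action. They proved policy improvement, and exponential convergence under monotonicity and concavity conditions. In [5] they expressed the rate of improvement as a relative Fisher information. Feng, Shao and Wang [3] treated a pathwise version, including annealing, under dissipativity and a small-gain condition.

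The closest results without concavity concern Wasserstein policy gradient for Markov decision processes with exact evaluation [16, 20]. The global rate of Zhu, Gao and Li [20] uses a log-Sobolev constant valid for all Gibbs laws met along the trajectory, and their bound for it is exponentially small in $1/\lambda$. They replace it by the constant of the optimal policy only near the optimum. Logarithmic cooling based on worst-case mixing bounds appears in [10]. Annealing for mirror descent, which reweights actions and so has no barriers to cross, is analyzed in [15].

The iteration of [4] is modelled on an ideal sampler, namely the Langevin diffusion in the *optimal* Hamiltonian. This suggests a question which, as far as we know, has not been considered: *is learning the optimal policy harder than sampling it?* One might expect so. A poor policy produces a wrong value function, and the Hamiltonian of that value function may have deep wells which hold the poor policy in place.

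We show that for drift control only the optimal Hamiltonian matters. If the ideal sampler has log-Sobolev time $T_\lambda$, the iteration reaches accuracy $\varepsilon$ in time $O\big((1+T_\lambda)(\lambda^{-2}+\ln(1/\varepsilon))\big)$, from an arbitrary start (Proposition 5.2). As $\lambda\to0$, the exact exponent of the worst-case time is the largest depth $c^*$ of a suboptimal well of the optimal Hamiltonian (Proposition 5.6). Cooling at the rate $c/\ln\tau$ solves the unregularized problem from every start if $c>c^*$, and from none if $c<c^*$ (Proposition 5.7).

The reason is that the value iterate has the correct gradient wherever its error is largest. At those states the action already moves in the optimal Hamiltonian, and progress there suffices to reduce the largest error. We make this quantitative by comparing an exponential transform of the error with the rate of improvement. The lower bounds use a second estimate: the total variation of the Hamiltonian over the whole iteration is bounded independently of the temperature. At a maximum of the error the Hessian need not be correct, and the conclusion does fail for controlled volatility (Proposition 6.1).

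Section 2 sets up the control problem and defines $T_\lambda$ and $c^*$. Section 3 describes the iteration and proves the two estimates just mentioned. Section 4 treats well-posedness, and Section 5 contains the main results. Section 6 gives a model in which the continuous iteration is exponentially faster than its discrete counterpart, and the counterexample with controlled volatility.

## 2. Relaxed Stochastic Control Problem

With bounded coefficients a Gibbs law on $\mathbb R^n$ cannot be normalized, so we take actions in $U=(\mathbb R/2\pi\mathbb Z)^n$. The measure $du$ has mass one. For a density $\pi$ on $U$, put $G(\pi)=\int\pi\ln\pi\,du\ge0$ and $\tilde b(x,\pi)=\int b(x,u)\pi(u)du$, and define $\tilde f$ likewise. The state in $\mathbb R^d$ and the reward are
$$dX_t=\tilde b(X_t,\pi_t)dt+\sigma(X_t)dW_t,\qquad J_\lambda(x,\pi)=\mathbb E_x\int_0^\infty e^{-\beta t}\big(\tilde f(X_t,\pi_t)-\lambda G(\pi_t)\big)dt.$$
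For $0\le\lambda\le1$, let $V_\lambda$ be the supremum of $J_\lambda$ over progressively measurable relaxed controls. The following is assumed everywhere except in Section 6.2.

**Assumption 2.1.** The functions $f,b,\sigma$ are smooth and bounded together with all their derivatives, $a=\frac12\sigma\sigma^\top$ is uniformly positive definite, and $\beta>0$.

Write $\mathcal A=\mathrm{Tr}[a\nabla^2_{xx}]$ and $L=\|b\|$, where $\|\cdot\|$ is the supremum norm. Unless stated otherwise, constants $C$ depend only on the model, and not on the temperature or the policy. Since $\sigma$ is not controlled, we leave the second-order term out of the Hamiltonian:
$$\mathbf H(x,u,p)=f(x,u)+b(x,u)^\top p,\qquad \mathbf H^*_\lambda(x,u)=\mathbf H(x,u,\nabla V_\lambda(x)).$$
The HJB equation is
$$\beta V_\lambda-\mathcal AV_\lambda=M_\lambda,\qquad M_\lambda=\lambda\ln\int e^{\mathbf H^*_\lambda/\lambda}du\quad(\lambda>0),\qquad M_0=\max_u\mathbf H^*_0.\tag{2.1}$$
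It is semilinear and Lipschitz in the gradient. By standard elliptic theory and verification, $V_\lambda$ is its unique solution in $C_b^2$ (cf. [13, 17]). For $\lambda>0$ the optimal policy is $\pi^*_\lambda=e^{(\mathbf H_\lambda^*-M_\lambda)/\lambda}$.

The heat kernel $q_t$ of $\mathcal A$ is positive and satisfies $\int|\nabla_xq_t(x,y)|dy\le C(t\wedge1)^{-1/2}$ [6]. Therefore
$$\int_0^\infty\!\!\int e^{-(\beta+\mu)t}|\nabla_xq_t(x,y)|\,dy\,dt\le C\mu^{-1/2},\qquad\mu\ge1.\tag{2.2}$$
It follows that, for $g\in C_b^2$ and a constant $R$,
$$|\beta g-\mathcal Ag|\le R+L|\nabla g|\quad\Longrightarrow\quad\|g\|+\|\nabla g\|\le CR.\tag{2.3}$$
Indeed, the maximum principle gives $\|g\|\le R/\beta$. Then (2.2) gives $\|\nabla g\|\le C\mu^{-1/2}(R+L\|\nabla g\|+\mu\|g\|)$, and we take $\mu$ large. In particular $\|\nabla V_\lambda\|\le C$.

The ideal sampler at the state $x$ is
$$du_\tau=\nabla_u\mathbf H_\lambda^*(x,u_\tau)d\tau+\sqrt{2\lambda}\,dB_\tau.\tag{2.4}$$
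We measure its speed in two ways. For a potential $\Phi$ on $U$, let
$$D(\pi,\Phi)=\int|\nabla_u\Phi-\lambda\nabla_u\ln\pi|^2\pi\,du.$$

**Definition 2.2.** The *sampling time* $T_\lambda$ is the least constant such that
$$\lambda\,\mathrm{KL}(\pi\,|\,\pi^*_\lambda(x))\le\tfrac12T_\lambda\,D(\pi,\mathbf H^*_\lambda(x,\cdot))$$
for every $x$ and every smooth positive density $\pi$.

This log-Sobolev inequality is equivalent to decay of relative entropy by the factor $e^{-2\tau/T_\lambda}$ along (2.4) [1]. By the Holley–Stroock lemma [9], adding a function of oscillation $\omega$ to the potential multiplies the constant by at most $e^{\omega/\lambda}$. In particular $T_\lambda<\infty$.

**Definition 2.3.** Following Hajek [7], the *depth* $\mathrm{dep}(\Psi)$ of a smooth function $\Psi$ on $U$ is the infimum of those $r\ge0$ for which every $u\in U$ can be joined to some maximizer of $\Psi$ by a path along which $\Psi\ge\Psi(u)-r$. The *critical depth* of the control problem is
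$$c^*=\sup_{x\in\mathbb R^d}\mathrm{dep}\big(\mathbf H_0^*(x,\cdot)\big)<\infty.$$

## 3. Policy and Value Iterations

A *schedule* is a smooth nonincreasing function $\lambda:[0,\infty)\to(0,1]$, possibly constant. An initial policy $\pi_0$ is *regular* if $\ln\pi_0\in C_b^\infty(\mathbb R^d\times U)$. All initial policies below are regular.

**Definition 3.1.** Put $\mathbf H^\tau(x,u)=\mathbf H(x,u,\nabla v^\tau(x))$. The policy-value iteration is
$$du^x_\tau=\nabla_u\mathbf H^\tau(x,u^x_\tau)d\tau+\sqrt{2\lambda(\tau)}\,dB_\tau,\qquad\pi_\tau(x)=\mathrm{Law}(u_\tau^x),\tag{3.1}$$
$$\partial_\tau v^\tau=\mathcal Av^\tau+\int\mathbf H^\tau\pi_\tau\,du-\lambda(\tau)G(\pi_\tau)-\beta v^\tau,\qquad v^0=J_{\lambda(0)}(\cdot,\pi_0).\tag{3.2}$$
A solution is a pair for which $v$ and $\ln\pi$ are smooth, and bounded with all derivatives on bounded $\tau$-intervals.

At constant temperature this is the iteration of [4], and $v^\tau$ is the reward of the strategy which uses $\pi_{(\tau-t)^+}$ at time $t$. Section 4 shows that there is exactly one solution.

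We compare $v^\tau$ with $V_\nu$, where either $\nu=0$, or the schedule is constant and $\nu=\lambda$. Set
$$z^\tau=V_\nu-v^\tau,\qquad w^\tau=\partial_\tau v^\tau,\qquad D^\tau=D(\pi_\tau,\mathbf H^\tau),$$
$$K^\tau=M_\nu-\int\mathbf H_\nu^*\pi_\tau\,du+\lambda G(\pi_\tau),\qquad\mathcal P=\partial_\tau+\beta-\mathcal A-\tilde b(x,\pi_\tau(x))^\top\nabla.$$
In both cases $K\ge0$, and for $\nu=\lambda$ we have $K=\lambda\mathrm{KL}(\pi_\tau|\pi_\lambda^*)$. Note also that
$$\mathbf H_\nu^*-\mathbf H^\tau=b^\top\nabla z^\tau.\tag{3.3}$$
At constant temperature, the first identity below is due to Feng and Wang [4, 5]. The second is a form of the performance difference identity [12].

**Lemma 3.2.** We have
$$\mathcal Pw=D-\lambda'G(\pi_\tau)\ge D,\qquad\mathcal Pz=K,\qquad w\ge0,\qquad z\ge0.\tag{3.4}$$
For each $x$ and each Borel set $E\subset\mathbb R^d$ of positive measure there is $c(x,E)>0$, independent of the schedule and of $\pi_0$, such that
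$$z^\tau(x)\ge c(x,E)\Big(\inf_{[\tau-1,\tau]\times E}K+\inf_Ez^{\tau-1}\Big),\qquad\tau\ge1.\tag{3.5}$$

*Proof.* The Fokker–Planck equation of (3.1) is $\partial_\tau\pi=-\mathrm{div}_u\big(\pi\nabla_u(\mathbf H^\tau-\lambda\ln\pi)\big)$. Hence $\int(\mathbf H^\tau-\lambda\ln\pi-\lambda)\partial_\tau\pi\,du=D^\tau$, and differentiating (3.2) gives the first identity. Subtracting (3.2) from (2.1) gives the second.

The choice of $v^0$ means that $w^0=0$, so
$$(\beta-\mathcal A-\tilde b^\top\nabla)z^0=K^0.\tag{3.6}$$
The maximum principle for bounded functions gives $z^0\ge0$, and then $w,z\ge0$.

If $X$ starts at $x$ and uses $\pi_{\tau-t}$ at time $t$, Itô's formula gives
$$z^\tau(x)=\mathbb E\Big[\int_0^1e^{-\beta t}K^{\tau-t}(X_t)dt+e^{-\beta}z^{\tau-1}(X_1)\Big].$$
The drift is bounded by $L$. By Girsanov's theorem and Cauchy–Schwarz, $\mathbb P(X_t\in E)\ge C^{-1}(\int_Eq_t(x,y)dy)^2$ for $0<t\le1$. This proves (3.5). ∎

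Since $w\ge0$, the maximum principle also gives $J_{\lambda(\tau)}(\cdot,\pi_\tau)\ge v^\tau$. Every upper bound on $z^\tau$ therefore bounds the loss of the current policy, used as a stationary feedback.

The next lemma is our main tool. Its hypothesis allows a term quadratic in $\nabla z$, so information about the sampler is needed only where $\nabla z$ is small.

**Lemma 3.3.** Let $A,\Lambda,\varepsilon>0$ and $\delta\ge0$. Suppose that $\|z^{\tau_0}\|\le h$ and
$$K\le\beta\delta+AD+\Lambda\,\nabla z^\top a\nabla z\qquad\text{on }[\tau_0,\tau_1]\times\mathbb R^d.\tag{3.7}$$
Then $\|z^{\tau_1}\|\le\delta+\varepsilon$, provided that
$$\tau_1-\tau_0\ge(4A+8/\beta)\big(1+2\Lambda h+\log_2^+(h/\varepsilon)\big).$$

*Proof.* The function $y=z-\delta$ is nonincreasing in $\tau$ and satisfies $\mathcal Py\le AD+\Lambda\nabla y^\top a\nabla y$. Fix $s\in[\tau_0,\tau_1]$ with $k=\sup_xy^s>0$, and let
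$$\varphi(r)=\Lambda^{-1}e^{-\Lambda k}(e^{\Lambda r}-1),\qquad m=\min(k,1/\Lambda).$$
For $r\le k$ we have $0<\varphi'\le1$, $\varphi''=\Lambda\varphi'$ and $\varphi(r)\le r\varphi'(r)$. As in the Cole–Hopf transformation, the gradient terms cancel. On $[s,\tau_1]$,
$$\mathcal P\varphi(y)=\varphi'(y)\mathcal Py-\varphi''(y)\nabla y^\top a\nabla y+\beta\big(\varphi(y)-y\varphi'(y)\big)\le AD\le A\,\mathcal Pw.$$
Since $w^s\ge0$, the maximum principle applied to $\varphi(y)-Aw$ gives
$$-A\,\partial_\tau y=Aw\ge\varphi(y)-e^{-\beta(\tau-s)}\varphi(k).\tag{3.8}$$

We have $(1-e^{-1})m\le\varphi(k)\le m$. Hence $\varphi\ge(\frac12-e^{-1})m\ge m/8$ on $[k-m/2,k]$. If $y^{s+t}(x)>k-m/2$, then $y^\tau(x)$ lies in that interval for all $\tau\in[s,s+t]$. Integrating (3.8) then gives $Am/2>tm/8-m/\beta$, that is, $t<4A+8/\beta$.

Thus each period of length $4A+8/\beta$ lowers $\sup y$ by at least $1/(2\Lambda)$ or at least halves it. At most $2\Lambda h$ periods of the first kind and $\lceil\log_2^+(h/\varepsilon)\rceil$ of the second occur before $\sup y\le\varepsilon$. ∎

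**Lemma 3.4.** Let $\nu=0$. For every schedule and initial policy,
$$\|z^0\|+\|\nabla z^0\|+\sup_x\int_0^\infty|\nabla w^\tau(x)|\,d\tau\le C\|K^0\|.$$

*Proof.* The first two terms are bounded by (3.6) and (2.3). Fix $\tau_1<\infty$, and put
$$N=\int_0^{\tau_1}|\nabla w|\,d\tau,\qquad S=\mathcal Pw\ge0,\qquad F^\tau=\int\mathbf H^\tau\pi_\tau du-\lambda G(\pi_\tau).$$
The computation in Lemma 3.2 gives $\partial_\tau F=S+\tilde b^\top\nabla w$. By (3.3),
$$F^{\tau_1}\le M_0+L|\nabla z^0|+LN,\qquad F^0\ge M_0-K^0-L|\nabla z^0|.$$
So at every state $\int_0^{\tau_1}S\,d\tau\le C\|K^0\|+2LN$. Also $\int_0^{\tau_1}w\,d\tau\le z^0$.

Apply Duhamel's formula to
$$(\partial_\tau+\beta+\mu-\mathcal A)w=S+\tilde b^\top\nabla w+\mu w,\qquad w^0=0.$$
Take the modulus of the gradient and integrate in $\tau$. Tonelli's theorem and (2.2) give
$$\|N\|\le C\mu^{-1/2}\big(C\|K^0\|+3L\|N\|+\mu\|z^0\|\big).$$
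Since $\|N\|<\infty$, a large fixed $\mu$ absorbs the middle term. Let $\tau_1\to\infty$. ∎

## 4. Well-Posedness of the Coupled Dynamics

**Proposition 4.1.** For every schedule and initial policy, (3.1)–(3.2) has a unique global solution.

*Proof.* We work on a fixed interval $[0,\tau_1]$. In this proof constants may depend on $\tau_1$, the schedule and $\pi_0$. Elliptic Schauder theory [13] gives $v^0\in C_b^\infty$.

*Step 1 (The policy map).* For bounded continuous $p(\tau,x)$, let $\pi[p]$ solve, for each $x$,
$$\partial_\tau\pi=\lambda\Delta_u\pi-\nabla_u\Phi\cdot\nabla_u\pi-(\Delta_u\Phi)\pi,\qquad\Phi=\mathbf H(x,\cdot,p(\tau,x)),\tag{4.1}$$
starting from $\pi_0$. The maximum principle gives
$$\|\ln\pi_\tau[p]\|\le\|\ln\pi_0\|+C\int_0^\tau(1+\|p_s\|)ds.\tag{4.2}$$
Applied to the $u$-derivatives of (4.1), it bounds all $u$-derivatives of $\pi[p]$ in terms of $\|p\|$. The difference $\pi[p]-\pi[p']$ solves (4.1) with zero initial value and source $-\mathrm{div}_u\big(\pi[p']\nabla_u(b^\top(p-p'))\big)$. So $p\mapsto\pi[p]$ is Lipschitz on bounded sets in the supremum norm. By (4.2), the same is true of
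$$F[p]=\int\mathbf H(x,u,p)\pi[p]\,du-\lambda G(\pi[p]),$$
and $\|F[p]_\tau\|\le C(1+\sup_{s\le\tau}\|p_s\|)$.

*Step 2 (Fixed point).* Let $Q_t$ have kernel $e^{-\beta t}q_t$. Equation (3.2) becomes
$$v^\tau=Q_\tau v^0+\int_0^\tau Q_{\tau-s}F[\nabla v]_s\,ds.$$
The map $F$ is causal and $\|\nabla Q_tg\|\le Ct^{-1/2}\|g\|$. The contraction principle therefore gives a unique local solution in $C_b^1$, which continues while $\|\nabla v^\tau\|$ stays bounded. The linear growth of $F$ and the singular Gronwall inequality exclude blow-up.

*Step 3 (Regularity).* Since $F$ is bounded, $p=\nabla v$ is uniformly Hölder in $(\tau,x)$. Suppose that $p$ belongs to the parabolic Hölder class $C^{k+\alpha}$. The estimates of Step 1, applied to derivatives and differences of (4.1), put $\pi[p]$ and its $u$-derivatives in that class, uniformly in $u$. Then $F[p]\in C^{k+\alpha}$, and the parabolic Schauder estimate [13] gives $p\in C^{k+1+\alpha}$. Induction completes the proof. ∎

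## 5. Convergence analysis

### 5.1. Fixed temperature

**Lemma 5.1.** For either choice of $\nu$, we have $G(\pi_\tau)\le C\big(\ln(2/\lambda)+D^\tau+|\nabla z^\tau|^2\big)$.

*Proof.* Let $I(\pi)=\int|\nabla_u\ln\pi|^2\pi\,du$, and choose $r>2$ with $H^1(U)\subset L^r(U)$. Jensen's inequality and the Sobolev inequality for $\sqrt\pi$ give
$$G(\pi)\le\frac2{r-2}\ln\int\pi^{r/2}du\le C\ln(2+I(\pi)).\tag{5.1}$$
It remains to note that, by (3.3), $\lambda^2I(\pi_\tau)\le2D+2\sup_u|\nabla_u\mathbf H^\tau|^2\le C(1+D+|\nabla z|^2)$. ∎

**Proposition 5.2 (Learning versus sampling).** Let $\lambda$ be constant and $h=\|V_\lambda-v^0\|$. Choose $\ell>0$ such that $|\nabla_u(b^\top p)|^2\le\ell\,p^\top ap$ for all $x,u,p$. Then $\|V_\lambda-v^\tau\|\le\varepsilon$ as soon as one of the following holds:
$$\tau\ge(4T_\lambda+8/\beta)\big(1+2\ell T_\lambda h+\log_2^+(h/\varepsilon)\big),\tag{5.2}$$
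$$\tau\ge C(1+T_\lambda)\big(1+h\lambda^{-2}+\log_2^+(h/\varepsilon)\big).\tag{5.3}$$

*Proof.* Take $\nu=\lambda$. Definition 2.2 and (3.3) give
$$K\le\tfrac12T_\lambda D(\pi_\tau,\mathbf H_\lambda^*)\le T_\lambda D^\tau+\ell T_\lambda\nabla z^\top a\nabla z.$$
Lemma 3.3 now yields (5.2).

For (5.3), fix $(\tau,x)$. Let $\Gamma\propto e^{\mathbf H^\tau/\lambda}$ be the current Gibbs law, and let $\omega=\mathrm{osc}_u(b^\top\nabla z)\le2L|\nabla z|$.

Suppose that $\omega\le\lambda$. The Holley–Stroock lemma gives $\lambda\mathrm{KL}(\pi_\tau|\Gamma)\le\frac e2T_\lambda D^\tau$. Also $|\Gamma/\pi_\lambda^*-1|\le e^{\omega/\lambda}-1\le2\omega/\lambda$. Use the entropy inequality $\int g\pi_\tau\le\mathrm{KL}(\pi_\tau|\Gamma)+\ln\int e^g\Gamma$ with $g=\ln(\Gamma/\pi^*_\lambda)$. It gives
$$K\le2\lambda\mathrm{KL}(\pi_\tau|\Gamma)+\lambda\ln\Big(1+\int(\Gamma/\pi^*_\lambda-1)^2\pi^*_\lambda du\Big)\le eT_\lambda D^\tau+4\omega^2/\lambda.$$

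Suppose that $\omega>\lambda$. Then $1\le4L^2\lambda^{-2}|\nabla z|^2$, while Lemma 5.1 gives
$$K\le\mathrm{osc}_u\mathbf H^*_\lambda+\lambda G(\pi_\tau)\le C(1+D^\tau+|\nabla z|^2).$$

In both cases (3.7) holds with $\delta=0$, $A=C(1+T_\lambda)$ and $\Lambda=C\lambda^{-2}$, and Lemma 3.3 applies. ∎

The bound (5.2) depends on the dimensions only through $T_\lambda$, $\ell$ and $h$. The bound (5.3) is linear in $T_\lambda$. We do not claim that its power of $\lambda$ is optimal.

### 5.2. Low temperature and annealing

In this subsection $\nu=0$. Both the upper and the lower bounds use the following variant of the path method of Holley, Kusuoka and Stroock [8].

**Lemma 5.3.** Let $\Phi$ be smooth, $\pi$ a smooth positive density, and $Q\subset U$ a Borel set. Let $\gamma:[0,1]\to\mathbb R^n$ be Lipschitz with $\gamma(0)=0$. If $\Phi(y+\gamma(s))-\Phi(y)\ge r(s)$ for all $y\in Q$ and $s\in[0,1]$, then
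$$\pi(Q)^{1/2}\le e^{-r(1)/2\lambda}+\frac{\|\dot\gamma\|}{2\lambda}D(\pi,\Phi)^{1/2}\int_0^1e^{-r(s)/2\lambda}ds.$$

*Proof.* Put $j=\sqrt\pi\,|\nabla\Phi-\lambda\nabla\ln\pi|$. The gradient of $\sqrt\pi e^{-\Phi/2\lambda}$ has modulus $je^{-\Phi/2\lambda}/2\lambda$. Integrating along $y+\gamma$ gives, for $y\in Q$,
$$\sqrt{\pi(y)}\le e^{-r(1)/2\lambda}\sqrt{\pi(y+\gamma(1))}+\frac{\|\dot\gamma\|}{2\lambda}\int_0^1e^{-r(s)/2\lambda}j(y+\gamma(s))\,ds.$$
Take $L^2(Q)$ norms, using Minkowski's inequality and the translation invariance of $du$. ∎

**Lemma 5.4.** For $\theta>c^*$ and $\varepsilon>0$ there are $\lambda_0,\Lambda>0$, independent of the schedule and of $\pi_0$, such that
$$K^\tau\le\varepsilon+e^{\theta/\lambda(\tau)}D^\tau+\Lambda\nabla z^\top a\nabla z\qquad\text{whenever }\lambda(\tau)\le\lambda_0.$$

*Proof.* Here constants may depend on $\theta$ and $\varepsilon$. Let $\eta=\min(\varepsilon,\theta-c^*)/10$. The functions $\mathbf H_0^*(x,\cdot)$ are Lipschitz uniformly in $x$. Divide $U$ into a regular grid of closed cubes so small that each of these functions oscillates by at most $\eta$ on every translate of a cube.

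Fix $(\tau,x)$ and write $\Psi=\mathbf H_0^*(x,\cdot)$, so that $K=\int(M_0-\Psi)\pi_\tau du+\lambda G(\pi_\tau)$. If $2L|\nabla z|>\eta$, the integral is at most $C|\nabla z|^2$.

Assume instead that $2L|\nabla z|\le\eta$, so that $\mathrm{osc}_u(\mathbf H^\tau-\Psi)\le\eta$. Let $Q$ be a cube containing a point $u$ with $\Psi(u)\le M_0-\varepsilon/2$. Join $u$ to a maximizer by a path on which $\Psi\ge\Psi(u)-c^*-\eta$. Among the cubes met by this path, choose a chain of distinct, consecutively touching cubes from $Q$ to one containing the maximizer. The polygon through their centres stays in these cubes, and its length is bounded in terms of the grid alone.

Translate the polygon so that it starts at $y\in Q$. Along the translate, $\Psi\ge\Psi(y)-c^*-4\eta$. At its end, $\Psi\ge M_0-2\eta\ge\Psi(y)+2\eta$. Lemma 5.3 therefore applies to $\mathbf H^\tau$ with $r(s)=-c^*-5\eta$ for $s<1$ and $r(1)=\eta$. Summing over all such cubes, and using $c^*+5\eta\le\theta-5\eta$, we get
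$$\int(M_0-\Psi)\pi_\tau du\le\frac\varepsilon2+Ce^{-\eta/\lambda}+C\lambda^{-2}e^{(\theta-5\eta)/\lambda}D^\tau.$$
In either case, add the bound for $\lambda G(\pi_\tau)$ from Lemma 5.1 and take $\lambda$ small. ∎

That a fixed deep well retains mass is classical [7, 8]. We need a version for a moving potential.

**Lemma 5.5.** Let $\Psi$ be smooth with $\mathrm{dep}(\Psi)>\theta>0$. There are an open set $O\subset U$ with $\max_{\bar O}\Psi<\max_U\Psi$, a smooth density $\xi$, and $\eta>0$ with the following property. Suppose that a smooth family $(\Psi_\tau)_{\tau_0\le\tau\le\tau_1}$ and a schedule satisfy
$$\sup_\tau\|\Psi_\tau-\Psi\|_{C^1}\le\eta,\quad\int_{\tau_0}^{\tau_1}\|\partial_\tau\Psi_\tau\|d\tau\le\eta,\quad\lambda(\tau_0)\le\eta,\quad\int_{\tau_0}^{\tau_1}e^{-\theta/\lambda}d\tau\le1.\tag{5.4}$$
Then the Langevin diffusion with potential $\Psi_\tau$, started at $\tau_0$ with law $\xi$, stays in $O$ until $\tau_1$ with probability at least $1/2$.

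*Proof.* *Step 1 (The well).* Choose $r>\theta$ and a point $u$ which cannot be joined to a maximizer inside $\{\Psi\ge\Psi(u)-r\}$. By Sard's theorem, $\Psi$ has a regular value $l\in(\Psi(u)-r,\Psi(u)-\theta)$. Let $O$ be the component of $\{\Psi>l\}$ containing $u$, and let $u_*\in O$ attain $m=\max_{\bar O}\Psi$. Then $l+\theta<m<\max_U\Psi$. Fix $\theta'\in(\theta,m-l)$.

Since $\Psi\le m$ near $\bar O$, there is a smooth $\hat\Psi\le m$ equal to $\Psi$ near $\bar O$. Replace the potential by $\hat\Psi_\tau=\hat\Psi+\Psi_\tau-\Psi$. This does not change the exit time $\zeta$ from $O$. Let $\hat\pi_\tau$ be the law of the modified diffusion, which is smooth and positive for $\tau>\tau_0$, and put $\hat D_\tau=D(\hat\pi_\tau,\hat\Psi_\tau)$.

*Step 2 (Mass near the boundary).* Let $y_0\in\partial O$. As $l$ is regular, there is a piecewise smooth path $y_0+\gamma$ which starts with a segment in the direction $\nabla\Psi(y_0)$, stays in $O$ for $s>0$, and ends at $u_*$. The derivative of $\Psi$ is positive on the initial segment, and $\Psi-l$ has a positive lower bound on the rest of the path. Hence there are $\alpha>0$ and a ball $Q$ around $y_0$ such that, for all small $\eta$ and all $y\in Q$,
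$$\hat\Psi_\tau(y+\gamma(s))-\hat\Psi_\tau(y)\ge\alpha s,\qquad\hat\Psi_\tau(y+\gamma(1))-\hat\Psi_\tau(y)\ge\theta'.$$
Since $\int_0^1e^{-\alpha s/2\lambda}ds\le2\lambda/\alpha$, Lemma 5.3 gives
$$\hat\pi_\tau(Q)\le2e^{-\theta'/\lambda}+2\alpha^{-2}\|\dot\gamma\|^2\hat D_\tau.$$

Cover $\partial O$ by finitely many such balls. Take a smooth $\chi\ge0$ supported in their union, equal to one on $\partial O$ and to zero near $u_*$. If $\xi$ is supported in $O\cap\{\chi=0\}$, Itô's formula for $\chi$, stopped at $\zeta\wedge\tau_1$, gives
$$\mathbb P(\zeta\le\tau_1)\le\int_{\tau_0}^{\tau_1}\!\!\int|\lambda\Delta\chi+\nabla\hat\Psi_\tau\cdot\nabla\chi|\,\hat\pi_\tau\,du\,d\tau\le C_1\int_{\tau_0}^{\tau_1}(e^{-\theta'/\lambda}+\hat D_\tau)d\tau.$$
The constant $C_1$ is independent of $\xi$ and remains valid when $\eta$ is decreased.

*Step 3 (Total dissipation).* Fix $\xi$ with support so close to $u_*$ that, in addition, $\Psi\ge m-1/(4C_1)$ on it. The free energy $F_\tau=\int\hat\Psi_\tau\hat\pi_\tau du-\lambda G(\hat\pi_\tau)$ satisfies
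$$F_\tau'\ge\hat D_\tau-\|\partial_\tau\Psi_\tau\|,\qquad F_\tau\le m+\eta,\qquad F_{\tau_0}\ge m-\frac1{4C_1}-\eta-\eta G(\xi).$$
Consequently
$$\mathbb P(\zeta\le\tau_1)\le C_1e^{-(\theta'-\theta)/\eta}+\tfrac14+C_1\eta(3+G(\xi)),$$
which is at most $1/2$ for small $\eta$. ∎

**Proposition 5.6 (Exact exponent).** Consider the iteration at constant temperature $\lambda$, and let $\tau_\lambda=e^{\theta/\lambda}$.

(i) If $\theta>c^*$, then $\|V_0-v^{\tau_\lambda}\|\to0$ as $\lambda\to0$. For each fixed $R$, the convergence is uniform over initial policies with $\lambda\sup_xG(\pi_0(x))\le R$.

(ii) If $0<\theta<c^*$, there is an initial policy, independent of $\lambda$, for which $\liminf_{\lambda\to0}(V_0-v^{\tau_\lambda})(x)>0$ at every $x$.

Both statements also hold with $V_\lambda$ in place of $V_0$.

*Proof.* (i) Lemma 3.4 gives $\|z^0\|\le C(1+R)$. Take $\theta'\in(c^*,\theta)$ and $\varepsilon>0$. Apply Lemma 5.4 with $\theta'$ and $\beta\varepsilon$, and then Lemma 3.3. For small $\lambda$ we obtain $\|z^\tau\|\le2\varepsilon$ whenever $\tau\ge C_{R,\varepsilon,\theta'}e^{\theta'/\lambda}$, and this includes $\tau_\lambda$.

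Since $v^\tau\le V_\lambda\le V_0$, it also follows that $\|V_0-V_\lambda\|\to0$. This justifies the last assertion of the proposition.

(ii) Choose $x_0$ such that $\Psi=\mathbf H_0^*(x_0,\cdot)$ has depth greater than $\theta$, and take $O,\xi,\eta$ from Lemma 5.5. By continuity there are a ball $E$ around $x_0$ and $\kappa>0$ such that, for $x\in E$,
$$\|\mathbf H_0^*(x,\cdot)-\Psi\|_{C^1}\le\eta/2,\qquad M_0(x)-\mathbf H_0^*(x,\cdot)\ge\kappa\ \text{ on }O.\tag{5.5}$$
In particular $K^\tau(x)\ge\kappa\,\pi_\tau(x,O)$ on $E$.

For $s\in(0,1)$, choose a regular policy $\bar\pi$ with $\int(M_0-\mathbf H_0^*)\bar\pi\,du\le s$ at all states. One may take the Gibbs law of $\mathbf H(x,\cdot,\bar p(x))$ at a small fixed temperature, where $\bar p$ is a sufficiently close mollification of $\nabla V_0$. Set
$$\pi_0=(1-s)\bar\pi+s\xi.$$
For small $\lambda$ we have $\|K^0\|\le Cs$, with $C$ independent of $s$. By Lemma 3.4 and (3.3), at every $x$,
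$$\sup_\tau\|\mathbf H^\tau(x,\cdot)-\mathbf H_0^*(x,\cdot)\|_{C^1}+\int_0^\infty\|\partial_\tau\mathbf H^\tau(x,\cdot)\|\,d\tau\le Cs.$$
Fix $s$ so that this is at most $\eta/2$. For $x\in E$ and small $\lambda$, (5.4) then holds on $[0,\tau_\lambda]$ with $\Psi_\tau=\mathbf H^\tau(x,\cdot)$.

Once this family of potentials is given, the Fokker–Planck equation is linear and preserves positivity. Since $\pi_0\ge s\xi$, Lemma 5.5 gives $K\ge\kappa s/2$ on $[0,\tau_\lambda]\times E$. Now apply (3.5). ∎

**Proposition 5.7 (Annealing).** Let $\lambda(\tau)\to0$, and let $\pi_0$ be any initial policy.

(i) If $\int_0^\infty e^{-\theta/\lambda(\tau)}d\tau=\infty$ for some $\theta>c^*$, then $v^\tau\to V_0$ uniformly.

(ii) If $\int_0^\infty e^{-\theta/\lambda(\tau)}d\tau<\infty$ for some $0<\theta<c^*$, then $\lim_{\tau\to\infty} v^\tau(x)<V_0(x)$ at every $x$.

In particular, the schedule $\lambda(\tau)=c/\ln(e^c+\tau)$ succeeds if $c>c^*$ and fails if $0<c<c^*$.

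*Proof.* (i) Take $\theta'\in(c^*,\theta)$. The function $\tau e^{-\theta'/\lambda(\tau)}$ is unbounded, since otherwise $e^{-\theta/\lambda}=O(\tau^{-\theta/\theta'})$ would be integrable. Given $\varepsilon>0$, apply Lemma 5.4 with $\theta'$ and $\beta\varepsilon$, and fix $\tau_0$ with $\lambda(\tau_0)\le\lambda_0$. On any interval $[\tau_0,\tau_1]$, (3.7) holds with $\delta=\varepsilon$, $A=e^{\theta'/\lambda(\tau_1)}$ and a fixed $\Lambda$. We can make $\tau_1/A$ arbitrarily large, so Lemma 3.3 gives $\|z^{\tau_1}\|\le2\varepsilon$ for some $\tau_1$. As $z$ is nonincreasing, (i) follows.

(ii) Let $z^\infty=\lim_\tau z^\tau$, and suppose that $z^\infty(x_1)=0$ for some $x_1$. By (3.5), $z^\infty=0$ almost everywhere. By Lemma 3.4, $\nabla z^\tau$ is uniformly bounded and converges at every point. It tends to zero in distributions, so its pointwise limit vanishes almost everywhere.

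Take $E,O,\xi,\eta$ as in (5.5). For almost every $x\in E$ we now have $\mathbf H^\tau(x,\cdot)\to\mathbf H_0^*(x,\cdot)$ in $C^1$, and Lemma 3.4 gives $\int_0^\infty\|\partial_\tau\mathbf H^\tau(x,\cdot)\|d\tau<\infty$. Hence (5.4) holds for some $\tau_0=\tau_0(x)$ and all $\tau_1>\tau_0$. The positive density $\pi_{\tau_0}(x)$ dominates a positive multiple of $\xi$, so Lemma 5.5 gives $\liminf_\tau K^\tau(x)>0$.

Therefore, on some set of positive measure, $K^\tau$ has a common positive lower bound for all large $\tau$. By (3.5), $z^\infty(x_1)>0$, a contradiction. ∎

These propositions do not decide the boundary cases $\theta=c^*$ and $c=c^*$.

## 6. Examples

In both examples $d=n=1$ and $\beta=1$.

### 6.1. Deep intermediate wells

Let $a=1$, $f=\cos u$ and $b=8R\sin3u$ with $R\ge1$. Then $V_\lambda$ is constant, $\mathbf H_\lambda^*=\cos u$ and $c^*=0$. In this subsection $C$ is an absolute constant.

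We first check that $T_\lambda\le C\lambda^{-2}$. Represent $U$ by an interval centred at zero. The density $\pi^*_\lambda$ decreases with $|u|$. Applying Cauchy–Schwarz to $g(u)-g(0)=\int_0^ug'$ therefore gives a Poincaré inequality with an absolute constant. Next, $\mathrm{KL}(\pi|\pi^*_\lambda)\le2/\lambda+G(\pi)$. Together with (5.1), applied to the density proportional to $g^2\pi_\lambda^*$, this gives
$$\mathrm{Ent}_{\pi^*_\lambda}(g^2)\le C\int|g'|^2\pi^*_\lambda du+\frac C\lambda\int g^2\pi^*_\lambda du.$$
By Rothaus's tightening lemma [1, Proposition 5.1.3], such an inequality with coefficients $A_1,A_2$, combined with a Poincaré constant $P$, implies $\mathrm{Ent}(g^2)\le(A_1+(A_2+2)P)\int|g'|^2\pi^*_\lambda du$. Since $D(g^2\pi_\lambda^*,\cos)=4\lambda^2\int|g'|^2\pi_\lambda^*du$, the bound on $T_\lambda$ follows.

Start from $\pi_0=1+\frac12\cos x\cos u$. By (5.2) with $\ell=(24R)^2$, the continuous iteration reaches accuracy $\varepsilon<1$ by the time
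$$C\big(R^2\lambda^{-4}+\lambda^{-2}\ln(1/\varepsilon)\big).$$

On the other hand, $\tilde b(\cdot,\pi_0)=0$, so $v^0=\frac18\cos x+O(\lambda)$ in $C^1$. Where $\sin x=-1$, the first Hamiltonian $\mathbf H^0$ thus tends to $\cos u+R\sin3u$ as $\lambda\to0$. This function has no global maximizer on the arc $[\frac\pi2,\frac{7\pi}6]$. It is at most $-R$ at the ends of the arc and exceeds $R-1$ at the midpoint. Its depth is therefore greater than $2R-1$.

By Lemma 5.5, for fixed $R$ and small $\lambda$, the sampler with frozen potential $\mathbf H^0$, started from $\pi_0$, keeps a fixed positive mass in a suboptimal well until time $e^{(2R-1)/\lambda}$. The Gibbs mass of that well tends to zero. Feng and Wang [4] view discrete policy iteration as running this frozen sampler to equilibrium before each value update. Here its first step alone takes exponential time, while the whole continuous iteration takes polynomial time.

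### 6.2. Controlled volatility

Choose a smooth $2\pi$-periodic function $\psi$ with values in $[0,\frac\pi3]$, such that $\psi(0)=\frac\pi3$ and $\psi(x)=0$ whenever $\cos x\le\frac12$. Put $k=8\sin\psi/\cos x$, extended by zero, and
$$f=\cos(u-\psi(x))-1,\qquad b=\frac{6-2\cos x-8\cos\psi(x)}{\sin x},\qquad a=\tfrac12\sigma^2=e^{-k\sin u-k^2(1-\cos u)}.$$
The numerator of $b$ vanishes at the zeros of $\sin x$. So all coefficients are smooth and periodic, and $a$ is uniformly positive.

As in [4], the iteration now uses $\mathbf H^\tau=f+bv^\tau_x+av^\tau_{xx}$ in (3.1)–(3.2), without the separate term $\mathcal Av^\tau$. The value function is the constant $V_\lambda=\lambda\ln\int e^{(\cos u-1)/\lambda}du$, which tends to zero with $\lambda$. The optimal policy is a rotation of the one in Section 6.1, so again $c^*=0$ and $T_\lambda\le C\lambda^{-2}$.

**Proposition 6.1.** Let $\pi_0\propto e^{\cos u/\lambda}$. There is $\theta>0$ such that, for small constant $\lambda$, every smooth $x$-periodic solution on an interval $[0,\tau_1]$ with $\tau_1\le e^{\theta/\lambda}$ satisfies $V_\lambda-v^\tau\ge1/16$ everywhere.

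Proposition 4.1 does not cover this model, and we do not assert global existence for it. The statement is that no smooth solution approaches the optimum before time $e^{\theta/\lambda}$.

*Proof.* Let $Y=-(2+\cos x)/8$ and $\Psi=f+bY'+aY''$. At $u=0$ we have $a=1$, $a_u=-k$ and $a_{uu}=0$. Therefore
$$\Psi(x,0)=Y(x),\qquad\Psi_u(x,0)=0,\qquad\Psi_{uu}(x,0)=-\cos\psi\le-\tfrac12.\tag{6.1}$$

*Step 1 (The value).* Put $y=v-Y$, $\tilde a=\int a\pi_\tau du$ and $r=\int(\Psi-Y)\pi_\tau du-\lambda G(\pi_\tau)$. As in Lemma 3.2,
$$\partial_\tau y=w=\tilde ay_{xx}+by_x-y+r,\qquad\partial_\tau w=\tilde aw_{xx}+bw_x-w+D,\qquad w^0=0.$$
The elliptic maximum principle at time zero, followed by the parabolic one, gives $\|y^\tau\|\le\sup_{s\le\tau}\|r^s\|$ and $\|w^\tau\|\le\sup_{s\le\tau}\|D^s\|$. Solve the first equation for $y_{xx}$, and interpolate $\|y_x\|$ between $\|y\|$ and $\|y_{xx}\|$. We obtain
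$$\|y^\tau\|+\|y^\tau_{xx}\|\le C\sup_{s\le\tau}(\|r^s\|+\|D^s\|).\tag{6.2}$$
At $\tau=0$ the term $D$ is absent, because $w^0=0$. Integration by parts gives $I(\pi_0)\le1/\lambda$, and $\pi_0$ concentrates at zero. By (5.1) and (6.1), $\|r^0\|=o(1)$ as $\lambda\to0$. Hence $\|y^0\|+\|y^0_{xx}\|=o(1)$.

*Step 2 (The policy).* Let $0<\eta\le1/16$, and suppose that $\|y_{xx}\|\le\eta$ on $[0,\tau_2]$. Constants below do not depend on $\eta$ or $\lambda$. Write $g=\partial_u\mathbf H^\tau=\Psi_u+a_uy_{xx}$. By (6.1), $ug\le-u^2/8+C\eta^2$ on a fixed interval $|u|\le r_0\le1$.

Let $\phi=e^{u^2/(32\lambda)}$. There is a constant $C_1$ such that, with $\rho=C_1\eta$ and $\lambda\le\eta^2$,
$$g\phi'+\lambda\phi''\le\frac{\rho^2-u^2}{256\lambda}\phi\qquad\text{for }|u|\le r_0.$$
Take $\eta$ so small that $2\rho\le r_0$. The right side is then at most $\lambda^{-1}e^{\rho^2/(32\lambda)}$. By Itô's formula, a path started in $|u|\le\rho$ reaches $|u|=2\rho$ before $\tau_2$ with probability at most $(1+\tau_2/\lambda)e^{-3\rho^2/(32\lambda)}$. Set $\theta=\rho^2/16$. If $\tau_2\le e^{\theta/\lambda}$, then $\pi_\tau(x,\{|u|\ge2\rho\})=o(1)$, uniformly in $x$ and $\tau\le\tau_2$.

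Next let $j=\partial_u\ln\pi_\tau$ and $I=I(\pi_\tau)$. The Fokker–Planck equation gives
$$\partial_\tau I=-2\lambda\int j_u^2\pi_\tau du-2\int(g_uj^2+g_{uu}j)\pi_\tau du\le-2\lambda I^2+C(1+I),$$
where we used $\int j_u\pi_\tau du=-I$. Thus $I\le C/\lambda$, and (5.1) gives $\lambda G(\pi_\tau)=o(1)$.

*Step 3 (Conclusion).* We have $|\Psi-Y|\le Cu^2$, $g^2\le C(u^2+\eta^2)$ and $D\le2\int g^2\pi_\tau du+2\lambda^2I$. By Step 2, $|r|+D\le C\eta^2+o(1)$ on $[0,\tau_2]$. Fix $\eta$ small, which fixes $\theta$, and then take $\lambda$ small. Now (6.2) improves the hypothesis of Step 2 to $\|y\|+\|y_{xx}\|\le\eta/2$. This bound holds at time zero by Step 1, so by continuity it holds on all of $[0,\tau_1]$.

It follows that $v^\tau\le-\frac18+\frac1{32}$, while $V_\lambda\ge-\frac1{32}$ for small $\lambda$. ∎
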